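# MESA Can Need Doubly Exponential Samples When Rules Conflict Slightly

Claude

*Autonomous unpublished manuscript*

## Abstract

The MESA approach to probabilistic reasoning reconciles conflicting rules by maximum likelihood and anneals a synthetic sample to select a best fit of maximum entropy. We determine how large this sample must be at equilibrium in the worst case. We construct networks with $N$ observations and $\log_2N+O(1)$ binary variables in which a proposition has probability 0 in every best fit. Under the schedules of MESA, the sample gives it probability close to 1 at all sizes from a polynomial in $N$ up to $2^{2^{\Omega(N)}}$. Yet every rule states a probability near $1/2$ and is fitted to within an arbitrarily small, fixed fraction of its standard error. For networks whose near-optimal fits form a compact set, we prove a matching upper bound for approaching a best fit of nearly maximal entropy. That bound becomes singly exponential if the rules are exactly consistent. Our construction encodes arbitrary polynomial equations in slight conflicts between rules. It also shows that approximating the intended answer within any fixed error below $1/2$ is $\exists\mathbb R$-hard, even when the joint table is written out.

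## 1 INTRODUCTION

Conditional probabilities supplied by experts rarely agree exactly. [Paaß 92] treats each of them as a relative frequency in an independent sample, and selects a distribution of maximum entropy among those of maximum likelihood. His MESA procedure rests on a convergence theorem. If a synthetic sample of size $n$ is in equilibrium at inverse temperature $n^b$, $1<b<2$, then its cost and entropy are asymptotically optimal. The theorem does not say how large $n$ must be before probabilities can be read from the sample.

For linear constraints, explicit sample sizes for entropy concentration are given in [Oikonomou & Grünwald 16]. Consistent rules are linear constraints, and the NP-hardness of reasoning with them [Georgakopoulos et al. 88] comes from the exponential size of the joint table. Conflicting rules lead to a nonlinear fitting problem, variants of which are studied in [Capotorti et al. 09]. The likelihood used by MESA also arises for censored and truncated data [Turnbull 76] and for comparisons between teams, where its logarithm is known not to be concave [Huang et al. 06]. Probabilistic satisfiability becomes $\exists\mathbb R$-complete if the language can compare two conditional probabilities [Mossé et al. 24]. A rule of MESA cannot express such a comparison, as it only assigns a number to one conditional probability.

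In this paper we show that the resolution of conflicts alone produces arbitrary polynomial equations. This holds even if no stated probability is extreme and no rule is noticeably violated. It is a universality theorem in the tradition of [Mnëv 88] and [Abrahamsen et al. 18]. From it we obtain an unconditional, doubly exponential lower bound on the sample size, and we prove that this order of growth is exact. The joint tables in our examples have only linearly many cells.

The next section fixes the notation. Section 3 describes the possible sets of best fits. Section 4 gives the bounds on the sample size, and Section 5 the consequence for other algorithms. A summary follows, and the proofs are collected in the appendix.

## 2 NOTATION AND LIKELIHOOD COST

There are $k\ge1$ binary variables. Their $m=2^k$ joint values are called *atoms*, a proposition is a set of atoms, and $\mathcal P$ is the simplex of distributions on the atoms.

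A *rule* $(D,E;a,a')$ consists of disjoint propositions $D,E$ and nonnegative integer counts, not both zero. It reports that $D$ held in $a$ out of $a+a'$ cases of $D\vee E$. Its likelihood at $q$ is $\Lambda_{a,a'}(q(D),q(E))$, where

$$\Lambda_{a,a'}(u,v):=\frac{u^av^{a'}}{(u+v)^{a+a'}},\qquad \Lambda_{a,a'}(0,0):=0. \tag{1}$$

For positive counts this is maximal exactly when $u/v=a/a'$.

A *network* consists of $s\ge1$ rules $(D^j,E^j;a^j,a'^j)$. Rule $j$ has sample size $n^j:=a^j+a'^j$, stated probability $\tilde t^j:=a^j/n^j$ and fitted probability $t^j(q):=q(D^j\mid D^j\vee E^j)$. The total number of observations is $N:=\sum_jn^j$. The likelihood $L(q)$ is the product of the factors (1), and we assume that it is not identically zero. Up to an additive constant, $C(q):=-\log L(q)$ is the cost function of [Paaß 92]. Put

$$C^*:=\inf_{\mathcal P}C,\qquad D_\delta:=\{q\in\mathcal P\mid C(q)\le C^*+\delta\}.$$

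The elements of $D_0$ are the *best fits*. A network is *regular* if $D_\delta$ is compact for some $\delta>0$. The cost is then smooth near $D_\delta$, so the hypotheses of the convergence theorem of [Paaß 92] hold. In this case the entropy $H(q)=-\sum_iq_i\log q_i$ has a maximum $H^*$ on $D_0$. We call its maximizers the *solutions*.

A network is *consistent* if some $p$ has $t^j(p)=\tilde t^j$ for all $j$. It is *$\eta$-mild* if

$$|\tilde t^j-\tfrac12|\le\eta\qquad\text{and}\qquad|t^j(p)-\tilde t^j|\le\eta/\sqrt{n^j} \tag{2}$$

for all rules $j$ and all $p\in D_0$. Every best fit then reproduces every rule to within about $2\eta$ standard errors.

Let $\mathcal Q_n$ be the set of empirical distributions of samples of size $n$. At inverse temperature $\beta>0$ the annealing chain has the equilibrium distribution

$$\Pr\nolimits_{n,\beta}(q)\ \propto\ \frac{n!}{\prod_i(nq_i)!}\exp(-\beta C(q)),\qquad q\in\mathcal Q_n. \tag{3}$$

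All our statements about annealing refer to (3). We omit the constant factor that [Paaß 92] allows in the schedule $\beta=n^b$.

## 3 GENERATING CURVED SETS OF BEST FITS

The best fits of a consistent network form a convex set. A small example shows what conflicts can do. For positive $x,y,z$ let

$$g:=\frac{xy}{(x+z)(y+z)},\qquad\text{so that}\qquad 1-g=\frac{z(x+y+z)}{(x+z)(y+z)}. \tag{4}$$

Take four atoms with probabilities $x,z_1,z_2,y$, and put $z:=z_1+z_2$. Five rules with one observation each give the likelihood

$$\frac{x}{x+z}\cdot\frac{y}{y+z}\cdot\frac{x+z_1}{x+z}\cdot\frac{y+z_2}{y+z}\cdot z=g(1-g)\,(x+z_1)(y+z_2).$$

It is maximal exactly when $g=\frac12$ and $x+z_1=\frac12$. The best fits therefore form the arc $(1+x)(1+y)=2$, $\frac13\le x\le\frac12$, of a hyperbola.

Identity (4) is the classical relation between cross-ratios. Such identities are a known source of curves of critical points for products of linear forms [Cohen et al. 11].

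The example states probabilities equal to 1 and violates them grossly. In the appendix we avoid both features. Three copies of (4), coupled along a circle, factor into rules with positive counts. Each of these is then spread over a long chain of almost satisfied rules. This leads to the following result.

**Theorem 1**
Let $0<\eta<\frac12$. Let $T\subseteq[0,1]^d$ be a nonempty set defined by conjunctions and disjunctions of finitely many inequalities $f\ge0$, where the $f$ are polynomials with rational coefficients. Then there are a regular $\eta$-mild network and propositions $A_i,B_i$ such that

$$\big\{\big(p(A_1\mid B_1),\dots,p(A_d\mid B_d)\big)\ \big|\ p\in D_0\big\}=T. \tag{5}$$

In particular, the best fits can have any number of separate pieces, and any algebraic number in $[0,1]$ can be the answer to a query.

## 4 BOUNDING THE SIZE OF THE SYNTHETIC SAMPLE

For a regular network, the theorem of [Paaß 92] and compactness imply that the annealed sample approaches the set of solutions in probability. This can take very long.

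**Theorem 2**
For every $0<\eta<\frac12$ there is a constant $c$ with the following property. For each integer $r\ge1$ there are a regular $\eta$-mild network with $r\le N\le cr$ and $m\le cr$, and a proposition $A$, such that $p(A)=0$ for all $p\in D_0$, but

$$\Pr\nolimits_{n,\beta}\big(q(A)\ge1-\eta\big)\ge1-e^{-n/4} \tag{6}$$

whenever $n\ge cr^5$ and $0<\beta/n\le\min(n,2^{2^r})$. For $\beta=n^b$ with $1<b<2$, this covers the whole range

$$cr^5\le n\le2^{2^r/(b-1)}.$$

In terms of the number $k$ of variables, the bound is triply exponential. It holds for arbitrarily large $n$ as long as $\beta/n$ stays in the stated range, so a finer grid of probability values does not help.

There is no conflict with the convergence theorem. That theorem bounds the cost from above and the entropy from below. The samples in (6) have almost optimal cost and more entropy than any best fit.

The next theorem shows that the order of growth cannot be raised, and that the second exponential is due to the conflicts.

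**Theorem 3**
There is an absolute constant $c$ with the following property. Consider a regular network, and let $1<b<2$, $\beta=n^b$ and $0<\epsilon\le\frac12$. Suppose that

$$n\ge(m/\epsilon)^{K/(b-1)},\qquad K:=2^{cN}. \tag{7}$$

Then with probability at least $1-\epsilon$ there is a $p\in D_0$ with

$$\|q-p\|_1\le\epsilon\qquad\text{and}\qquad H(p)\ge H^*-\epsilon. \tag{8}$$

If the network is also consistent, the same holds with $K:=cN\log(2N)$.

The samples in (6) violate the first condition in (8). Hence, for fixed $b$ and $\epsilon$, the worst-case size from which (8) is guaranteed is $2^{2^{\Theta(N)}}$ among regular networks with at most $N$ observations and at most $N$ variables.

## 5 LIMITS FOR OTHER ALGORITHMS

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations over the reals. It contains NP and is commonly conjectured to be larger. In the next theorem the input lists all $m$ atoms, gives propositions as lists of atoms, and gives counts in unary.

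**Theorem 4**
Fix $0<\eta<\frac12$. Given a regular $\eta$-mild network and a proposition $A$, it is $\exists\mathbb R$-hard to distinguish the case that every solution has $p(A)\ge1-\eta$ from the case that every solution has $p(A)=0$.

For general networks and rational $\lambda>0$, deciding whether some $q$ has $L(q)\ge\lambda$ is $\exists\mathbb R$-complete.

Unless $\mathrm{NP}=\exists\mathbb R$, answers with a fixed error below $\frac12$ therefore cannot even be certified in polynomial time. For consistent regular networks in the same input format, the task is to maximize a concave function over an explicit polytope.

## 6 SUMMARY

Maximum likelihood turns slight conflicts between linear rules into arbitrary polynomial constraints. As a result, the sample size behind the convergence theorem for MESA is doubly exponential in the number of observations in the worst case, even if the joint table is small. Exact consistency removes one exponential.

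Our examples use exactly chosen counts, and their constants are large and depend on $\eta$. They say nothing about typical data. The upper bound concerns equilibrium and guarantees (8). It does not bound the time to reach equilibrium, and it does not separate distant best fits of almost equal entropy.

## 7 APPENDIX

Fix $\eta$. The likelihood does not change when $q$ is rescaled, so the constructions use unnormalized nonnegative weights.

A *module* is a set of rules with positive counts, together with a positive rational upper bound for their joint likelihood. It is *tight* at $q$ if the bound is attained. It is *mild* if its rules satisfy (2) wherever it is tight. The simplest mild module is the *balance* $(D,E;1,1)$ with bound $\frac14$, which is tight exactly when $q(D)=q(E)>0$.

Given a set of rules, two propositions $S,S'$ are *comparable* if $q(S)/q(S')$ is defined and bounded away from $0$ and $\infty$ on each set $\{L\ge\lambda\}$, $\lambda>0$. This relation is transitive. It survives the addition of rules, because all factors (1) are at most 1. A rule with positive counts makes $D$, $E$ and $D\vee E$ comparable.

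We also need *links*. Let $S,S'$ be disjoint propositions, $\lambda>0$ a rational number and $\sigma$ an integer. Write $\lambda=\lambda_1\cdots\lambda_h$ with rational factors close to 1. Put $S_0:=S$ and $S_h:=S'$, and let $S_1,\dots,S_{h-1}$ be new atoms. The link from $S$ to $S'$ with ratio $\lambda$ and shift $\sigma$ consists of the rules

$$(S_{i-1},S_i;\ a_i+\sigma,\ a_i'-\sigma),\qquad a_i/a_i'=\lambda_i,\qquad i=1,\dots,h.$$

At positive weights its likelihood is

$$\left(\frac{q(S)}{q(S')}\right)^{\sigma}\ \prod_{i=1}^h\Lambda_{a_i,a_i'}\big(q(S_{i-1}),q(S_i)\big). \tag{9}$$

The product over $i$ is maximal exactly when $q(S_{i-1})=\lambda_iq(S_i)$ for all $i$. We then call the link *exact*. In an exact link, stated and fitted probabilities differ by $|\sigma|/(a_i+a_i')$. We choose the integers $a_i,a_i'$ so large that all counts are positive and an exact link satisfies (2).

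**Lemma 5 (Linear equations)**
For every homogeneous rational linear equation in the weights of atoms $\xi_1,\dots,\xi_l$ there is a mild module, on these and some new atoms, with the following properties.

1. Positive weights of the $\xi_i$ extend to a tight vector if and only if they satisfy the equation. Each new atom then has a fixed positive multiple of the weight of some $\xi_i$.
2. Each new atom is comparable to some $\xi_i$. If the equation expresses $q(\xi_1)$ as a positive combination of weights of mutually comparable atoms, then $\xi_1$ is comparable to them.

**Proof:** Write the equation as an equality of two sums with positive coefficients. If one side is empty, add $q(\xi_1)$ to both. For each term $\lambda q(\xi_i)$ take a new atom and link it to $\xi_i$ with ratio $\lambda$ and shift 0. Add a balance between the disjunctions of the atoms that represent the two sides. As bound take the product of the maxima of all these rules. The module is tight exactly when the links are exact and the balance is tight. This gives the first property and mildness. The second property follows because all counts are positive. ∎

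**Lemma 6 (Squares)**
There is a mild module, all of whose atoms are comparable, with four distinguished atoms $o,\alpha^+,\alpha^-,\zeta$ and the following property. The tight vectors with $q(o)=1$ form a compact set of positive vectors, on which $(q(\alpha^+),q(\alpha^-),q(\zeta))$ takes exactly the values

$$(2+y,\ 2-y,\ 4-y^2),\qquad -1\le y\le1. \tag{10}$$

**Proof:** *Step 1: a function that is maximal on a circle.* Let $U$ be the affine space of all $(u_1,u_2,u_3,v_1,v_2,v_3)$ with $\sum u_i=0$ and $\sum v_i=\frac32$. On $U$ define nine *core functions*

$$X_i^\pm:=6\pm5u_i+v_i,\qquad Z_i:=24-6v_i,$$

and the sums

$$Y_i^\pm:=X_i^\pm+Z_i=30\pm5u_i-5v_i,\qquad W_i:=X_i^++X_i^-+Z_i=36-4v_i.$$

The core functions span all affine functions on $U$, and

$$1=\frac{Z_1+Z_2+Z_3}{63},\qquad2\pm u_1=\frac{6X_1^\pm+Z_1}{30},\qquad4-v_1=\frac{Z_1}{6}. \tag{11}$$

Let $g_i$ be the quantity (4) for $(x,y,z)=(X_i^+,X_i^-,Z_i)$, and put

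$$G_i:=g_i(1-g_i)^{24}=\frac{X_i^+X_i^-(Z_iW_i)^{24}}{(Y_i^+Y_i^-)^{25}}. \tag{12}$$

For arbitrary positive values of $X_i^+,X_i^-,Z_i$ we have $G_i\le24^{24}/25^{25}$, with equality exactly when $g_i=\frac1{25}$. On $U$,

$$25X_i^+X_i^--Y_i^+Y_i^-=600\,(v_i-u_i^2).$$

Thus, among the points of $U$ with positive core functions, all three $G_i$ are maximal exactly on

$$\Gamma:=\{(u,v)\in U\mid v_i=u_i^2,\ i=1,2,3\}.$$

This set is parametrized by the circle $\sum u_i=0$, $\sum u_i^2=\frac32$, on which each $u_i$ ranges over $[-1,1]$. The core functions are positive on all of $\Gamma$, since there $X_i^\pm=(2\pm u_i)(3\pm u_i)\ge2$ and $Z_i\ge18$.

*Step 2: positive counts.* For $\{i,j,l\}=\{1,2,3\}$ we have $X_j^\mp+X_l^\mp=\frac{27}2\pm5u_i-v_i$ on $U$. Hence

$$Y_i^\pm=X_j^\mp+X_l^\mp+\tfrac{13}{20}Z_i+\tfrac1{40}W_i. \tag{13}$$

Call the four summands $P_1,\dots,P_4$. Then

$$\Lambda_{1,1}(P_1,P_2)\,\Lambda_{24,24}(P_3,P_4)\,\Lambda_{2,48}(P_1+P_2,P_3+P_4)=\frac{P_1P_2(P_3P_4)^{24}}{(Y_i^\pm)^{50}}. \tag{14}$$

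Multiply (14) over the six choices of $i$ and the sign. Each $X_j^\pm$ gets exponent 2, each $Z_i$ and $W_i$ gets exponent 48, and each $Y_i^\pm$ gets exponent $-50$. So the product of these 18 factors $\Lambda$ is a constant multiple of $(G_1G_2G_3)^2$.

*Step 3: slight conflicts.* Let $\Lambda_{a,a'}(P,P')$ be one of the 18 factors, and let $h$ be a large integer. For $0\le i\le J:=h(a+a')$ put

$$\ell_i:=\frac iaP+\frac{J-i}{a'}P',\qquad\kappa_i:=\min\big(a'i,\ a(J-i)\big).$$

Then $\ell_{i-1}+\ell_{i+1}=2\ell_i$ and $\ell_{ha}=h(P+P')$. For $0<i<J$ the second difference of $\kappa$ vanishes, except at $i=ha$, where it is $-(a+a')$. Also $\kappa_0=\kappa_J=0$, $\kappa_1=a'$ and $\kappa_{J-1}=a$. Collecting the exponents of each $\ell_i$ gives

$$\prod_{i=1}^{J-1}\Lambda_{\kappa_i,\kappa_i}(\ell_{i+1},\ell_{i-1})=\mathrm{const}\cdot\frac{\ell_J^{\,a}\,\ell_0^{\,a'}}{\ell_{ha}^{\,a+a'}}=\mathrm{const}\cdot\Lambda_{a,a'}(P,P'). \tag{15}$$

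On $\Gamma$ the functions $P,P'$ lie between positive constants. So there $\ell_{i+1}/(\ell_{i+1}+\ell_{i-1})=\frac12+O(1/h)$, uniformly in $i$, while $2\kappa_i=O(h)$. Fix $h$ so large that this deviation is at most $\eta/\sqrt{2\kappa_i}$ for all $i$ and all 18 factors.

We have obtained an identity of rational functions on $U$,

$$\prod_\nu\Lambda_{\kappa_\nu,\kappa_\nu}(R_\nu,R_\nu')=\mathrm{const}\cdot(G_1G_2G_3)^2. \tag{16}$$

Here $\nu$ runs over all factors on the left sides of (15). Each $R_\nu$ and $R_\nu'$ is a nonzero combination of core functions with nonnegative rational coefficients.

*Step 4: rules.* Identity (16) holds only on $U$, whereas the weights of atoms vary freely. The shifts in (9) will correct the difference exactly.

Take nine core atoms labelled $X_i^\pm,Z_i$. For each $\nu$ take new atoms $\xi_\nu,\xi_\nu'$ labelled $R_\nu,R_\nu'$, and the rule $(\xi_\nu,\xi_\nu';\kappa_\nu,\kappa_\nu)$. Let $\Pi(q)$ be the likelihood of these rules. Let $\hat G_i(q)$ be (12) evaluated at the weights of the core atoms. The label of a disjunction of atoms is the sum of their labels. For positive $q$,

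$$\frac{(\hat G_1\hat G_2\hat G_3)^2}{\Pi}=\prod_Sq(S)^{\sigma_S}, \tag{17}$$

where $S$ runs over the propositions occurring in $\Pi$ or in the $\hat G_i$, and the integers $\sigma_S$ sum to zero.

Group the $S$ into classes with proportional labels. By (16), the right side of (17) becomes constant when labels replace weights. By unique factorization, the $\sigma_S$ sum to zero in each class with nonconstant labels. They then also sum to zero in the class of constant labels, if there is one.

For each class take a new atom $\omega$, labelled like one member of the class. Link each member $S$ to $\omega$, with the ratio of their labels and with shift $\sigma_S$. The powers of $q(\omega)$ in (9) cancel. By (17), the likelihood of all rules so far equals

$$(\hat G_1\hat G_2\hat G_3)^2\cdot\prod_{\text{links}}\ \prod_i\Lambda_{a_i,a_i'}\big(q(S_{i-1}),q(S_i)\big) \tag{18}$$

at every positive weight vector.

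Finally take atoms $o,\alpha^\pm,\zeta$ labelled $1$, $2\pm u_1$, $4-v_1$. Use Lemma 5 to impose on the core atoms a basis of the linear relations among the core functions. Use it again to express every other labelled atom as a nonnegative combination of core atoms, according to its label. This is possible by Step 3 and (11). As bound take the product of the maxima of the factors in (18) and the bounds of these linear modules.

*Step 5: verification.* The links make the members of each class comparable. The rules coming from (15) connect the classes of $\ell_0,\dots,\ell_J$, hence those of $P$, $P'$ and $P+P'$. By (14), the core atom $Z_i$ is then comparable to $X_j^\pm$ for $j\ne i$. This connects all nine core atoms. Lemma 5 and the links extend comparability to all atoms. In particular, the likelihood vanishes unless all weights are positive, so the bound is valid everywhere.

Suppose the module is tight. The core weights satisfy all linear relations among the core functions, so they define a linear functional on the affine functions on $U$. By (11) its value at the function 1 is $q(o)$. If $q(o)=1$, the functional is evaluation at a point of $U$, and every labelled atom has the value of its label as weight. All $\hat G_i$ are maximal, so the point lies in $\Gamma$.

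Conversely, each point of $\Gamma$ gives positive weights to the labelled atoms. These extend uniquely and continuously to a vector at which all links are exact and all linear modules are tight. This proves compactness and (10), with $y=u_1$. Mildness follows from Step 3 and the choice of counts in the links. ∎

A *system* consists of unknowns $y_i\in[-1,1]$ and rational equations that are linear in $1$, the $y_i$ and the $y_i^2$. Any polynomial equations over $[-1,1]$ can be written as a system with additional unknowns, because $y=y'y''$ is equivalent to

$$2u=y'+y'',\qquad2v=y'-y'',\qquad y=u^2-v^2\qquad\text{for some }u,v\in[-1,1]. \tag{19}$$

The *network of a system* has three kinds of modules.

1. Each unknown has a copy of the module of Lemma 6, with atoms $\alpha_i^\pm,\zeta_i$. The copies share only the atom $o$.
2. Each equation is imposed by Lemma 5, after replacing $1$, $y_i$, $y_i^2$ by $q(o)$, $q(\alpha_i^+)-2q(o)$, $4q(o)-q(\zeta_i)$.
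3. We may add *output atoms*. An output atom for $1\pm y_i$ is a new atom $\gamma$ with the balance $(\gamma\vee o,\alpha_i^\pm;1,1)$. We always add enough of them to make $m$ a power of two.

**Lemma 7 (Networks of systems)**
The network of a system is regular. At the vectors where all modules are tight, the values $y_i=q(\alpha_i^+)/q(o)-2$ range over exactly the solutions of the system, and an output atom for $1\pm y_i$ has weight $(1\pm y_i)q(o)$. If the system is solvable, these vectors, normalized, form $D_0$, and the network is $\eta$-mild.

Suppose that the equations come from a fixed finite list, up to renaming of unknowns. Then $N$ and $m$ are at most proportional to the total number of unknowns, equations and output atoms. There is also a constant $c_1\ge1$, depending only on $\eta$ and the list, such that at these vectors all non-output atoms have weights in $[q(o)/c_1,\,c_1q(o)]$.

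**Proof:** All non-output atoms are comparable to $o$, and so is $\gamma\vee o$ for each output atom $\gamma$. Hence $q(o)$ is bounded away from zero on $\{q\in\mathcal P\mid L(q)\ge\lambda\}$ for $\lambda>0$. Both sides of every rule contain a non-output atom, so their probabilities are bounded away from zero too. The set is therefore closed, which proves regularity.

The likelihood is at most the product of the bounds of the modules, with equality exactly when all are tight. The other claims now follow from Lemmas 5 and 6, since a finite list of equations uses only finitely many kinds of modules. ∎

**Proof of Theorem 1**

Write the coordinates of $T$ as $(1+y_i)/2$. Replace each inequality $f\ge0$ by $f-\mu w^2=0$, with its own unknown $w\in[-1,1]$ and a positive integer $\mu\ge\max|f|$ on the cube. Combine the equations by sums of squares for conjunctions and by products for disjunctions. By (19) we obtain a system whose solutions project onto $T$. Add output atoms $\gamma_i^\pm$ for $1\pm y_i$, and put $A_i:=\gamma_i^+$ and $B_i:=\gamma_i^+\vee\gamma_i^-$. Lemma 7 gives (5). ∎

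For the annealing estimates put $F(q):=H(q)-\frac\beta n(C(q)-C^*)$. The multinomial coefficient in (3) lies between $(n+1)^{-m}e^{nH(q)}$ and $e^{nH(q)}$, and $\mathcal Q_n$ has at most $(n+1)^m$ elements. As in [Paaß 92], it follows that for every $q^0\in\mathcal Q_n$ of finite cost and every $\theta>0$,

$$\Pr\nolimits_{n,\beta}\big(F(q)<F(q^0)-\theta\big)\le(n+1)^{2m}e^{-n\theta}. \tag{20}$$

Write $C(q)=-\sum_Sw_S\log q(S)$. The sum runs over the condition $D^j\vee E^j$ of each rule and over those sides that have a positive count, so that $\sum|w_S|=2N$. Let $\rho(q)$ be the smallest of these $q(S)$.

**Lemma 8 (Rounding)**
Let $p\in D_0$ and $n\ge2m/\rho(p)$. If $q^0\in\mathcal Q_n$ is obtained by rounding each $np_i$ up or down, then

$$C(q^0)-C^*\le2N\left(\frac{m}{n\rho(p)}\right)^2.$$

**Proof:** Put $\delta_S:=q^0(S)/p(S)-1$, so that $|\delta_S|\le m/(n\rho(p))\le\frac12$. Rounding preserves zeros, so $p\pm\theta(q^0-p)\in\mathcal P$ for small $\theta$. Since $p$ is optimal, $\sum w_S\delta_S=0$. Now use $|\log(1+\delta)-\delta|\le\delta^2$ for $|\delta|\le\frac12$. ∎

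**Proof of Theorem 2**

We use repeated squaring, the standard source of large Łojasiewicz exponents (see [Basu & Mohammad-Nezhad 22, Example 1]). Take the network of the system

$$2y_1=1+y_0,\qquad y_{i+1}=y_i^2\quad(i=1,\dots,r).$$

It has $m_0=O(r)$ non-output atoms. Add $M$ output atoms for $1+y_0$, where $M$ is the least integer such that $M\ge(12c_1)^{1/\eta}m_0$ and $m_0+M$ is a power of two. Let $A$ be their disjunction. For every $q\in\mathcal P$,

$$H(q)\le\log2+q(A)\log M+(1-q(A))\log m_0.$$

Since $4e<12$, the choice of $M$ gives

$$H(q)\ge\log\frac{M}{2c_1}-1\quad\Longrightarrow\quad q(A)\ge1-\eta. \tag{21}$$

Add one last rule, the balance $(\alpha_{r+1}^+,\alpha_{r+1}^-;1,1)$. All modules can still be tight together, and this forces $y_{r+1}=0$, hence $y_0=-1$. As in Lemma 7, the network is regular and $\eta$-mild, $N$ and $m$ are of order $r$, and $p(A)=0$ on $D_0$.

Let $p'\in\mathcal P$ make all modules except the last tight, with $y_0=0$. Then $y_{r+1}=2^{-2^r}$, and all atoms have probabilities in $[1/(c_1^2m),\,c_1/M]$. Round $p'$ to $q^0\in\mathcal Q_n$. The distribution $p'$ is a best fit of the network without the last rule. By Lemma 8, the other rules therefore contribute $O(r^5/n^2)$ to $C(q^0)-C^*$.

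The last rule contributes $-\log(1-d^2)$, where

$$d:=\frac{q^0(\alpha_{r+1}^+)-q^0(\alpha_{r+1}^-)}{q^0(\alpha_{r+1}^+)+q^0(\alpha_{r+1}^-)}=\tfrac12\,2^{-2^r}+O(r/n).$$

For $n\ge cr^5$ with $c$ large we have $|d|\le\frac12$, and this contribution is at most $2d^2\le4^{-2^r}+O(r^2/n^2)$. The assumption on $\beta$ now gives

$$\frac\beta n\big(C(q^0)-C^*\big)\le2^{-2^r}+O(r^5/n)\le\tfrac12.$$

Every atom has probability at most $2c_1/M$ under $q^0$, so $H(q^0)\ge\log(M/2c_1)$.

Apply (20) with $\theta=\frac12$. For large $c$ its right side is at most $e^{-n/4}$. Outside the exceptional event, $H(q)\ge F(q)\ge\log(M/2c_1)-1$, and (21) yields (6). ∎

The upper bound uses three published results.

- *Quantifier elimination* [Basu et al. 06, Theorem 14.16]. Consider a formula with at most two free variables and at most two quantifier blocks, of sizes $k_1,k_2\ge1$. Let its integer polynomials have degree at most $d\ge2$ and coefficients of at most $\tau$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(k_1k_2)}$ and coefficients of $\tau d^{O(k_1k_2)}$ bits. With one free variable, a finite supremum or infimum of the defined set is a root of one of the nonzero polynomials.
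- *Root separation* [Basu et al. 06, Section 10.1]. Distinct roots of a nonzero integer polynomial of degree $d$ with $\tau$-bit coefficients differ by at least $2^{-O(d(d+\tau))}$.
- *Sensitivity of linear systems* [Schrijver 86, Theorem 10.5]. Let $V$ be an integer matrix with $m$ columns and all subdeterminants at most $\Delta\ge1$ in absolute value. If $Vq\le z$ and the system $Vp\le z'$ is solvable, then it has a solution with $\|p-q\|_\infty\le m\Delta\|z-z'\|_\infty$.

**Lemma 9 (Near-optimal fits)**
For a regular network the following hold with $K=2^{O(N)}$, and with $K=O(N\log(2N))$ if the network is also consistent.

1. $\rho(p)\ge2^{-K}$ for all $p\in D_0$.
2. If $0<\epsilon\le\frac12$ and $C(q)-C^*\le(\epsilon/m)^K$, then $\|q-p\|_1\le\epsilon$ for some $p\in D_0$.

**Proof:** The likelihood depends only on $\pi(q):=(q(D^j),q(E^j))_j\in[0,1]^{2s}$. By Carathéodory's theorem, each value of $\pi$ is attained on a *small face* of $\mathcal P$, meaning one with at most $2s+1$ atoms. On a small face, the statement $L(q)=u>0$ can be expressed by equations and inequalities of degree at most 2 in $O(N)$ variables, with bounded coefficients. To do so, introduce one variable for each partial product of the $N$ conditional probabilities.

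For the first claim, fix $p\in D_0$ and a proposition $S$ occurring in $C$. Choose a small face on which $\pi(p)$ is attained. Let $\Sigma$ be the set of pairs $(q(S),L(q))$ with $q$ in this face and $L(q)>0$. Quantifier elimination describes $\Sigma$ with degrees and bit lengths $2^{O(N)}$.

Now consider the first coordinates of those points of $\Sigma$ whose second coordinate is maximal. This set is defined from $\Sigma$ with three further quantified variables. Its infimum is therefore a root of a polynomial of degree and bit length $2^{O(N)}$. The infimum is at most $p(S)$, and it is positive because $D_0$ is compact. Root separation from 0 gives $p(S)\ge2^{-2^{O(N)}}$.

For the second claim, put $h:=\lceil m^2(2s+1)!/\epsilon\rceil$. Let $Q$ be a closed cube of the grid of width $1/h$ that contains $\pi(q)$. Suppose $Q$ does not meet $\pi(D_0)$. By regularity,

$$L_Q:=\sup\{L(q')\mid\pi(q')\in Q\}<L^*:=\max L.$$

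Each of these two numbers is a supremum over one small face. By quantifier elimination, both are roots of one integer polynomial of degree $2^{O(N)}$ and bit length $2^{O(N)}\log h$. Since $L^*\le1$, root separation gives

$$C(q)-C^*\ge\log(L^*/L_Q)\ge L^*-L_Q\ge h^{-2^{O(N)}}.$$

For a suitable $K=2^{O(N)}$ this contradicts the assumption on $q$.

So some $p^0\in D_0$ has $\|\pi(p^0)-\pi(q)\|_\infty\le1/h$. The linear system $p\in\mathcal P$, $\pi(p)=\pi(p^0)$ has subdeterminants at most $(2s+1)!$. It therefore has a solution with $\|p-q\|_1\le m^2(2s+1)!/h\le\epsilon$, and this solution lies in $D_0$.

Finally let the network be consistent. Then $D_0$ consists of the points of the polytope

$$\{p\in\mathcal P\mid a'^jp(D^j)=a^jp(E^j)\text{ for all }j\}$$

at which all conditions have positive probability. These points are dense in the polytope and $D_0$ is closed, so $D_0$ is the whole polytope. Its subdeterminants are at most $\Delta:=(s+1)!\,N^s$. At a vertex, each $p(S)$ occurring in $C$ is positive and hence at least $1/\Delta$. This proves the first claim. Pinsker's inequality gives $C(q)-C^*\ge2(t^j(q)-\tilde t^j)^2$, so $q$ violates each equation by at most $N\sqrt{C(q)-C^*}$. Its $\ell_1$-distance from $D_0$ is then at most $m^2\Delta N\sqrt{C(q)-C^*}$, which proves the second claim. ∎

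**Proof of Theorem 3**

Let $K_0\ge N$ be an exponent for which Lemma 9 holds. For large $c$, the exponent $K$ in (7) exceeds any prescribed constant multiple of $K_0$. Note that $n\ge n^{b-1}\ge(m/\epsilon)^K$. We use the elementary bound $|H(p)-H(q)|\le m\|p-q\|_\infty^{1/2}$.

Round a solution to $q^0\in\mathcal Q_n$. Lemmas 8 and 9, together with $\beta/n\le n$, give

$$F(q^0)\ge H^*-\frac m{\sqrt n}-\frac{2Nm^24^{K_0}}n\ge H^*-\frac\epsilon2.$$

By (20) with $\theta=\epsilon/4$, we have $F(q)\ge H^*-3\epsilon/4$ with probability at least $1-\epsilon$. In that event $H(q)\ge H^*-3\epsilon/4$, and

$$C(q)-C^*\le(1+\log m)\,n^{1-b}\le(\epsilon'/m)^{K_0},\qquad\epsilon':=(\epsilon/4m)^2.$$

Lemma 9 provides $p\in D_0$ with $\|q-p\|_1\le\epsilon'$. Then $H(p)\ge H(q)-\epsilon/4$, and (8) follows. ∎

**Proof of Theorem 4**

By [Abrahamsen et al. 18, Theorem 7], it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$ have a common solution with all unknowns in $[\frac12,2]$. Substitute $x_i=(5+3y_i)/4$ to obtain equations $f_l(y)=0$ over $[-1,1]$. Take a new unknown $y_0$ and replace these equations by

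$$(1+y_0)f_l(y)=0.$$

By (19) this gives a system of linear size whose equations come from a fixed finite list. It is always solvable with $y_0=-1$. Form its network, and add $M$ output atoms for $1+y_0$ as in the proof of Theorem 2. Their disjunction $A$ satisfies (21). The network is regular and $\eta$-mild, and it can be written down in polynomial time.

If the original equations have no solution, then $y_0=-1$ is forced, and $p(A)=0$ on all of $D_0$. If they have one, there is a best fit with $y_0=0$. Its atoms have probability at most $c_1/M$, so $H^*\ge\log(M/c_1)$. By (21), every solution of the network has $p(A)\ge1-\eta$.

For the last statement, use the equations $f_l(y)=0$ themselves, and let $\lambda$ be the product of the bounds of all modules. By Lemma 7, $L(q)\ge\lambda$ is attainable exactly when these equations are solvable. Membership in $\exists\mathbb R$ follows from the encoding of $L$ by partial products in the proof of Lemma 9, applied to all $m$ atoms. ∎
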